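# The Testing Gap of the Cross-Entropy Along the Information Bottleneck Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Vera, Piantanida and Rey Vega bounded the testing gap of a given stochastic classifier in terms of the mutual information between inputs and representations, at rate $\log(n)/\sqrt n$. They also observed that the two quantities move together as the Lagrange multiplier of the training cost varies. We determine how far these findings extend to the whole family of exact minimizers of that cost. With $M$ labels and no distribution shift, the largest gap along the family has worst-case order exactly $n^{-1/\max\{2,M-1\}}$, whatever the size of the input alphabet. Under arbitrary shifts the rate remains $n^{-1/2}$ for two labels. For three or more labels the largest gap need not vanish, even when the testing mutual information is arbitrarily small. In that setting the mutual information and the gap can also be made to follow independently prescribed curves.

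## 1 Introduction

A stochastic classifier is often trained by minimizing its cross-entropy plus $\lambda$ times the mutual information between the input $X$ and the representation $U$. This is the Information Bottleneck (IB) cost of Tishby et al. (1999). The multiplier is then chosen by comparing the resulting classifiers on one held-out dataset.

For an encoder and decoder fixed in advance, Vera et al. (2019) bound the gap between the empirical and expected testing cross-entropy. Their leading term is proportional to $\sqrt{\mathcal I(X;U)}\log(n)/\sqrt n$, and the testing law may differ from the training law. Their experiments sweep $\lambda$ and find that the mutual information follows the gap, also on rotated and translated images. This suggests two questions. Does a bound of this order hold for all multipliers at once? Must the two curves resemble each other?

Existing information bounds for data-dependent encoders pay for their selection through additional terms. These involve the input distribution and the representation alphabet in Shamir et al. (2010), a covering number in Vera et al. (2023), and the information between encoder and sample in Kawaguchi et al. (2023). Hafez-Kolahi et al. (2019) show that a compressed encoder can overfit when it is freely fitted to the sample. In our problem, the sample selects only a real number.

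Tuning a few hyperparameters costs a nearly parametric error when the fitted model is Lipschitz in them (Feng and Simon, 2019). There are also bounds, in some cases tight, for piecewise polynomial objectives of given complexity (Balcan et al., 2025; Nguyen and Nguyen, 2026). The IB cost is not piecewise polynomial, and its solutions bifurcate and jump (Wu and Fischer, 2020; Agmon, 2023). Regularization paths with exponentially many pieces are known for the Lasso and for support vector machines in growing dimension (Mairal and Yu, 2012; Gärtner et al., 2012). We know of no earlier determination of the statistical complexity of the IB path.

### 1.1 Our Contribution

We find the worst-case order of the largest testing gap along the path, for every number $M$ of labels.

| Testing law | $M=2$ | $M=3$ | $M\ge4$ |
|---|---|---|---|
| Training law, or bounded input density ratio | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/(M-1)}$ |
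| Arbitrary covariate shift | $n^{-1/2}$ | $1$ | $1$ |

Every entry has matching upper and lower bounds, with no logarithmic loss. For ten classes and no shift, the rate is $n^{-1/9}$. We also show that, under covariate shift, the testing mutual information and the mean squared gap can be prescribed separately at any finite number of multipliers. This last statement is in the spirit of the prescribed generalization curves of Chen et al. (2021) for linear regression.

The lower bounds start from a known example: a mixture of three Gaussians with four global modes. Soloff et al. (2021, Lemma 2), following a construction of Duistermaat, used it to show that a maximum likelihood mixing distribution need not be unique. A related tie in the IB appears in Benger et al. (2023). Our main step is to place many interacting copies of this example in a fixed label simplex and make a single multiplier switch them on and off in any prescribed order.

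Section 2 describes the model. Section 3 gives the sharp rate, and Section 4 treats unrestricted shifts. Section 5 concludes. The proofs are in the Appendix.

## 2 Representations and the Training Path

Let $\mathcal X$ be a finite set of any size and let $\mathcal Y=\{1,\dots,M\}$, with $M\ge2$. A *rule* $f$ consists of a finite alphabet $\mathcal U$, a randomized encoder $q(u|x)$ and a soft decoder $Q_u(y)$. Each *codeword* $Q_u$ is a point of the probability simplex $\Delta$ on $\mathcal Y$. As in Vera et al. (2019), the loss is
$$\ell_f(x,y)=-\sum_u q(u|x)\log Q_u(y).$$
We write $\mathcal I_T(f)$ for the mutual information between $X$ and $U$ when the data have law $T$.

Given a training law $P$ and $\lambda\in(0,1]$, let $\mathcal M_\lambda$ be the set of rules minimizing
$$\mathbb E_P[\ell_f(X,Y)]+\lambda\,\mathcal I_P(f).\tag{1}$$
Unused symbols of $\mathcal U$ are discarded. Multipliers above one are omitted because they make $U$ independent of $X$.

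The testing set $\mathcal S_n$ consists of $n$ independent samples from a law $T$ on $\mathcal X\times\mathcal Y$. We call $T$ a *covariate shift* of $P$ if $T_{Y|X}=P_{Y|X}$.

**Definition 1 (Error gap and path gap).**
$$\mathcal E_{\rm gap}(f,\mathcal S_n)=\Big|\frac1n\sum_{i=1}^n\ell_f(x_i,y_i)-\mathbb E_T\,\ell_f\Big|,\qquad \mathcal E_{\rm path}(\mathcal S_n)=\sup_{0<\lambda\le1}\ \sup_{f\in\mathcal M_\lambda}\mathcal E_{\rm gap}(f,\mathcal S_n).$$

*Remark 1.* The cost (1) is the variational training cost of Vera et al. (2019), with the encoder, decoder and prior all unrestricted. The sets $\mathcal M_\lambda$ do not depend on $\mathcal S_n$.

## 3 Sharp Bounds on the Path Gap

**Assumptions 1.** Fix $\eta\in(0,1/M)$. Every input has positive training probability, and its label distribution $p_x=P_{Y|X}(\cdot|x)$ lies in $\Delta_\eta=\{p\in\Delta:\min_yp(y)\ge\eta\}$.

By Lemma 1 below, all optimal codewords then lie in $\Delta_\eta$. This is the decoder assumption of Vera et al. (2019). All training laws in this paper satisfy Assumptions 1, and $c,C$ denote positive constants depending only on $M$ and $\eta$.

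**Theorem 1 (Upper bound).** If $T_X\le\rho P_X$, then
$$\mathbb E\,\mathcal E_{\rm path}(\mathcal S_n)\le C\sqrt\rho\;n^{-1/\max\{2,M-1\}}.$$
If $M=2$, then $\mathbb E\,\mathcal E_{\rm path}(\mathcal S_n)\le Cn^{-1/2}$ for every $T$.

**Theorem 2 (Lower bound).** For every $n$ there are a training law $P$ and a finite set $\Lambda\subset(0,1]$ with the following property. For $T=P$ and every choice of $f_\lambda\in\mathcal M_\lambda$,
$$\mathbb E\max_{\lambda\in\Lambda}\mathcal E_{\rm gap}(f_\lambda,\mathcal S_n)\ge c\,n^{-1/\max\{2,M-1\}},\qquad \max_{\lambda\in\Lambda}\mathcal I_T(f_\lambda)\le\log n+C.$$

Several features of these bounds deserve comment.

- **Confidence.** Losses lie in $[0,\log(1/\eta)]$. By McDiarmid's inequality, each maximal gap is within $\log(1/\eta)\sqrt{\log(2/\delta)/(2n)}$ of its mean with probability at least $1-\delta$.
- **Mutual information.** For $M\ge4$, no bound of the form $n^{-1/2}\,\mathrm{poly}(\mathcal I_T(f),\log n)$, with coefficients depending only on $M,\eta,\delta$, holds along the path.
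- **The decoder.** In Theorem 2 every decoder is the Bayes decoder of its encoder under the testing law. Decoder mismatch therefore plays no part in the lower bound.
- **The fixed-rule bound.** Theorem 1 of Vera et al. (2019) concerns a given rule, and it also contains quantization and volume terms. Our result limits its extension to the path and does not contradict it.

## 4 Examples Beyond the Training Distribution

Without a bound on the density ratio, the multiplier can control the treatment of each testing input separately.

**Proposition 1.** Let $M\ge3$. There are $p^\circ,Q^\circ\in\Delta_\eta$, depending only on $M,\eta$, such that
$$-\sum_yp^\circ(y)\log Q^\circ(y)=\log M,\qquad Q^\circ(y)\ne 1/M\ \text{ for all }y,$$
and the following holds. Take any law $T_X$ on $\{1,\dots,K\}$, any subsets $A_1,\dots,A_N$ of that set, and any $\epsilon>0$. Then there are a training law whose inputs include $1,\dots,K$, with $|p_j-p^\circ|\le\epsilon$, and multipliers $\lambda_1<\dots<\lambda_N$ in $(0,1]$, such that every $f\in\mathcal M_{\lambda_i}$ satisfies:

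1. $\ell_f(j,y)$ is within $\epsilon$ of $-\log Q^\circ(y)$ if $j\in A_i$, and within $\epsilon$ of $\log M$ otherwise;
2. $\mathcal I_T(f)$ is within $\epsilon$ of the entropy of $X\cdot 1\{X\in A_i\}$ under $T_X$.

### 4.1 Small Information with a Large Gap

**Theorem 3.** Let $M\ge3$. For every $n$ and $\epsilon>0$ there are a training law $P$, a covariate shift $T$ and a finite set $\Lambda\subset(0,1]$ such that every choice of $f_\lambda\in\mathcal M_\lambda$ satisfies
$$\max_{\lambda\in\Lambda}\mathcal I_T(f_\lambda)\le\epsilon,\qquad \mathbb P\Big(\max_{\lambda\in\Lambda}\mathcal E_{\rm gap}(f_\lambda,\mathcal S_n)\ge c\Big)\ge1-\epsilon.$$

### 4.2 Prescribing the Two Curves

The next statement concerns each multiplier on its own, with no selection by the testing set.

**Theorem 4.** Let $M\ge3$. There is $V=V(M,\eta)>0$ with the following property. Given $I_1,\dots,I_N\ge\log4$, $V_1,\dots,V_N\in[0,V]$ and $\epsilon>0$, there are a training law $P$, a covariate shift $T$ and multipliers $\lambda_1<\dots<\lambda_N$ such that, for every $f\in\mathcal M_{\lambda_i}$ and every $n$,
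$$|\mathcal I_T(f)-I_i|\le\epsilon,\qquad \big|\,n\,\mathbb E\,\mathcal E_{\rm gap}(f,\mathcal S_n)^2-V_i\big|\le\epsilon.$$

By the central limit theorem, this also prescribes the large-sample $0.95$-quantile of the gap, which is the quantity plotted by Vera et al. (2019). For example, the gap can rise at every step at which the mutual information falls, and conversely.

## 5 Summary and Concluding Remarks

Without shift, evaluating the whole IB path to accuracy $\epsilon$ takes $\Theta(\epsilon^{-\max\{2,M-1\}})$ testing samples in the worst case. Under unrestricted covariate shift and with at least three labels, no sample size suffices. In that setting the optimality of the rules does not force the mutual information to follow the gap.

These are worst-case results about exact minimizers, and the constructions use very closely spaced multipliers. A fixed grid of $N$ rules has gap $O(\sqrt{\log(2N)/n})$ by Hoeffding's inequality. We have not optimized the dependence of the constants on $M$, $\eta$ or $\rho$, and we make no claim about particular network architectures.

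# Appendix

### Notation and conventions

Put $d=M-1$ and $\beta=1/\lambda$. Logarithms are natural, $\mathcal D$ is the Kullback–Leibler divergence, $\mathcal H$ is entropy, and $|\cdot|$ is the Euclidean norm. Products, exponentials and logarithms of vectors are taken componentwise, and $\mathbf 1$ is the all-ones vector. The empirical testing law is $\hat T$.

For a probability measure $\pi$ on $\Delta$, define
$$k(p,Q)=e^{-\beta\mathcal D(p\|Q)},\qquad Z_\pi(p)=\int k(p,Q)\,\pi(dQ),$$
$$\Phi(\pi)=\mathbb E_P\log Z_\pi(p_X),\qquad F_\pi(Q)=\mathbb E_P\frac{k(p_X,Q)}{Z_\pi(p_X)}.$$

## A Proof of Theorem 1

We first recall the description of the IB as a mixture likelihood problem. It is standard (Tishby et al., 1999; Harremoës and Tishby, 2007; Lindsay, 1983).

**Lemma 1.**

(a) A measure $\pi$ maximizes $\Phi$ if and only if $F_\pi\le1$. In that case, the maximizers are the measures $\pi'\ge0$ carried by $\{F_\pi=1\}$ that satisfy $Z_{\pi'}(p_x)=Z_\pi(p_x)$ for all $x$.

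(b) The set $\mathcal M_\lambda$ is nonempty. For $f\in\mathcal M_\lambda$, let $q_U$ be the training law of $U$ and let $\pi$, the *prior* of $f$, be that of $Q_U$. Then $\pi$ maximizes $\Phi$, and
$$q(u|x)=\frac{q_U(u)k(p_x,Q_u)}{Z_\pi(p_x)},\qquad Q_u=\mathbb E_P[p_X|U=u]\in\Delta_\eta.$$

*Proof.* The function $\Phi$ is concave, and its derivative at $\pi$ towards the point mass at $Q$ is $F_\pi(Q)-1$. Strict concavity of the logarithm makes the optimal vector $(Z_\pi(p_x))_x$ unique. Together with $\int F_\pi\,d\pi'=\mathbb E_P[Z_{\pi'}/Z_\pi]$, this gives (a).

For a rule of finite cost $J$ in (1),
$$\beta\big(J-\mathcal H(Y|X)\big)=\mathbb E_P\,\mathcal D\Big(q(\cdot|X)\,\Big\|\,\frac{q_U(\cdot)k(p_X,Q_\cdot)}{Z_\pi(p_X)}\Big)-\Phi(\pi).$$
By compactness and Carathéodory's theorem, $\Phi$ has a finitely supported maximizer $\pi^*$. The encoder $\pi^*(Q)k(p_x,Q)/Z_{\pi^*}(p_x)$ makes the left side at most $-\Phi(\pi^*)$. Hence the minimum is attained and equals $-\Phi(\pi^*)$, which gives the claims about $\pi$ and $q$. For a given encoder, the Bayes decoder is the unique minimizer of the cross-entropy. ∎

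For $\pi$ carried by $\Delta_\eta$ and any $p\in\mathbb R^M$, let $\pi^p$ be the probability measure proportional to $e^{\beta\langle p,\log Q\rangle}\pi(dQ)$. An optimal rule has
$$\ell_f(x,y)=-\int\log Q(y)\,\pi^{p_x}(dQ),\tag{2}$$
and its mutual information is that of the channel $x\mapsto\pi^{p_x}$. The kernel $k$ is positive and continuous on $\Delta_\eta^2$. So the loss is continuous in $(\beta,\pi,p_x)$, and the information is continuous in $\beta$, $\pi$ and the law of $p_X$, for the weak topology on measures.

The next step shows that codewords stay close to the inputs they serve.

**Lemma 2.** For $f\in\mathcal M_\lambda$ and every $u$, $\ \mathbb E_P[\,|p_X-Q_u|^2\mid U=u]\le\lambda$.

*Proof.* By Lemma 1, $\mathbb E_P[k(p_X,Q)/k(p_X,Q_u)\mid U=u]=F_\pi(Q)\le1$. Obtain $Q$ from $Q_u$ by multiplying coordinate $y$ by $e^t$ and normalizing. This gives
$$\log\mathbb E_P[e^{\beta t\,p_X(y)}\mid U=u]\le\beta\log\big(1+Q_u(y)(e^t-1)\big).$$
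The two sides agree to first order at $t=0$. Comparing second derivatives yields $\beta^2\operatorname{Var}(p_X(y)|U=u)\le\beta Q_u(y)$. Sum over $y$. ∎

Fix $h\in\{1,\frac12,\frac14,\dots\}$ and consider $\lambda\in(h^2/4,h^2]$. Parametrize the affine hull of $\Delta$ by its first $d$ coordinates, and partition $[0,1]^d$ into $h^{-d}$ cubes of side $h$. In each cube $A$ with $m_A:=P(p_X\in A)>0$, fix one of the points $p_x$ and call it $p_A$. Put
$$\bar m_A=\mathbb E_P\,e^{-|p_X-p_A|/h},\qquad w_A=\sqrt{\bar m_A/m_A},\qquad R(Q)=\frac{\log Q-\log p_A}{h}.$$
Then $w_A\ge c$ and $\sum_A\bar m_A\le C$. The weights $w_A$ do not depend on the rule.

**Lemma 3.** For every $\lambda\in(h^2/4,h^2]$ and $f\in\mathcal M_\lambda$, the function $p\mapsto\int R\,d\pi^p$ and its derivatives of order at most $d$ in the variable $p/h$ are bounded on $A$ by $Cw_A$.

*Proof.* For $p_x\in A$ we have $k(p_x,p_A)\ge c$, because $\mathcal D(p_x\|p_A)\le|p_x-p_A|^2/\eta$. Since $F_\pi(p_A)\le1$, some $p^*=p_x\in A$ satisfies $Z_\pi(p^*)\ge c\,m_A$.

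Lemma 2 and Jensen's inequality give
$$\mathbb E_P[e^{-|p_X-p_A|/h}\mid U=u]\ge e^{-1}e^{-|Q_u-p_A|/h}.$$
Hence $\int e^{-|Q-p_A|/h}d\pi\le e\,\bar m_A$. Also $|R|\le|Q-p_A|/(\eta h)$, and Pinsker's inequality gives $k(p^*,Q)\le e^{-|Q-p^*|^2/(2h^2)}$. For every fixed $b>0$, it follows that
$$\int e^{b|R|}d\pi^{p^*}\le\frac{C_b}{m_A}\int e^{-|Q-p_A|/h}d\pi\le C_b'\,w_A^2 .$$

For $p\in A$, the measure $\pi^p$ is the tilt of $\pi^{p^*}$ by $\exp(\beta h\langle p-p^*,R\rangle)$. This exponent has absolute value at most $C|R|$. Applying Jensen's inequality to the normalizing constant,
$$\int e^{|R|}d\pi^p\le\int e^{(1+C)|R|}d\pi^{p^*}\int e^{C|R|}d\pi^{p^*}\le Cw_A^4.$$
Thus $\int|R|^jd\pi^p\le C\int e^{|R|/4}d\pi^p\le Cw_A$ for $j\le d+1$. A derivative of order $j$ is $(\beta h^2)^j$ times a fixed linear combination of cumulants of $R$ of order $j+1$. Since $\beta h^2<4$, Hölder's inequality completes the proof. ∎

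We turn this smoothness into a deviation bound through a Sobolev space, as Genevay et al. (2019) do for entropic transport.

*Proof of Theorem 1.* Let $g_f(x,y)=\ell_f(x,y)+\log p_x(y)$. The single bounded function $\log p_x(y)$ contributes at most $C/\sqrt n$ to the expected gap. Let $S_h$ be the supremum of $|(\hat T-T)g_f|$ over the rules at scale $h$. For $p_x\in A$, (2) gives
$$g_f(x,y)=\log\frac{p_x(y)}{p_A(y)}-h\int R_y\,d\pi^{p_x}.\tag{3}$$
These functions have the common envelope $Chw_A$, whose second moment under $T$ is at most $C\rho h^2$. This and the Efron–Stein inequality give
$$\mathbb ES_h\le C\sqrt\rho\,h,\qquad \operatorname{Var}S_h\le C\rho h^2/n.\tag{4}$$

The first term of (3) does not depend on $f$ and is bounded by $Ch$. For the second term, rescale $A$ to the unit cube. Point evaluations are uniformly bounded functionals on the Hilbert space $H^d([0,1]^d)$, since $d>d/2$. So the restriction of $\hat T-T$ to $\{p_x\in A\}\times\{y\}$ is an average of independent centered vectors in the dual space. Its mean squared norm is at most $C\rho m_A/n$. Lemma 3 and the Cauchy–Schwarz inequality now give
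$$\mathbb ES_h\le\frac{Ch}{\sqrt n}+Ch\sum_Aw_A\sqrt{\frac{\rho m_A}n}\le C\sqrt\rho\,h\sqrt{\frac{h^{-d}}n}.\tag{5}$$

For $h\le1$ we have $h\min\{1,\sqrt{h^{-d}/n}\}\le n^{-1/\max\{2,d\}}$. When $d>2$, this follows from $\min\{1,t\}\le t^{2/d}$. By (4) and (5),
$$\mathbb E\sup_hS_h\le\sup_h\mathbb ES_h+\sum_h\sqrt{\operatorname{Var}S_h}\le C\sqrt\rho\,n^{-1/\max\{2,d\}}.$$

Finally, let $M=2$. The family $\pi^p$ has monotone likelihood ratio in $Q(1)$. So $\ell_f(x,y)$ is a monotone function of $p_x(1)$ for each $y$, with values in $[0,\log(1/\eta)]$. Write it as an integral of indicators of half-lines. The Dvoretzky–Kiefer–Wolfowitz inequality for the real variable $p_X(1)+2Y$ gives the bound $C/\sqrt n$ for every $T$. ∎

## B Proof of Theorem 2

Let $M\ge3$, and identify each input with its label distribution. We build a training law with a large set of optimal priors at one multiplier. We then perturb it so that nearby multipliers select prescribed points of that set.

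### B.1 Many simultaneous ties

Let $z_1,z_2,z_3\in\mathbb R^d$ be the vertices of an equilateral triangle centered at $0$, with $|z_i|^2=r^2:=\frac83\log2$. Orient it so that the first coordinates of the vertices are distinct and nonzero, with that of $z_1$ the smallest. Put $\xi_0=0$, $\xi_i=z_i/2$ and
$$\phi(\xi;\nu,b)=\sum_{i=1}^3\nu_i\,e^{-|bz_i-\xi|^2/2}.$$
The location of the maxima in the next lemma is due to Soloff et al. (2021). We also need two nondegeneracy properties.

**Lemma 4.** At $\nu_i=2^{4/3}/3$ and $b=1$, we have $\phi\le1$, with equality exactly at $\xi_0,\dots,\xi_3$. The Hessian is negative definite at these points. The derivative of $(\nu,b)\mapsto(\phi(\xi_l;\nu,b))_{l=0}^3$ is invertible. Moreover,
$$\big(e^{-|z_i-\xi_l|^2/2}\big)_{i,l}=2^{-7/3}\begin{pmatrix}2&4&1&1\\2&1&4&1\\2&1&1&4\end{pmatrix}.\tag{6}$$

*Proof.* Identity (6) is a direct computation. We have $\phi=\frac13e^{-|\xi|^2/2}\sum_ie^{\langle z_i,\xi\rangle}$, so the maxima lie in the plane of the triangle. On a circle about $0$, the sum is a cosine series with positive coefficients in three times the angle from $z_1$. It is therefore largest exactly in the directions of the vertices. At $\xi=tz_1/r^2$,
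$$\log\phi=\psi(t):=\log\frac{e^t+2e^{-t/2}}3-\frac{t^2}{2r^2},\qquad \psi''=\tfrac94m(1-m)-r^{-2},\quad m=\frac{e^t}{e^t+2e^{-t/2}}.$$
The function $\psi$ has double zeros at $0$ and $r^2/2$, where $\psi''=\frac12-r^{-2}<0$. Since $\psi''$ has at most two zeros, Rolle's theorem excludes further zeros of $\psi$. Thus $\psi\le0$.

The Hessian of $\log\phi$ is the covariance of the $z_i$ under the tilted weights, minus the identity. At the four maxima the weights are $(\frac13,\frac13,\frac13)$ or a permutation of $(\frac23,\frac16,\frac16)$. In each case the largest eigenvalue of the covariance is $r^2/2<1$.

The derivatives in $\nu$ are the rows of (6), which span the orthogonal complement of $(-3,1,1,1)$. The derivative in $b$ is $(|\xi_l|^2-r^2)_l$. Its inner product with $(-3,1,1,1)$ is $3r^2/4\ne0$. ∎

Let $\sigma$ exchange labels $1$ and $2$, and let $\mu_0$ be the uniform distribution. Put
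$$v=(-\tfrac12,-\tfrac12,1,0,\dots,0),\qquad\alpha(Q)=\langle v,\log Q\rangle,\qquad\eta'=\tfrac12(\eta+1/M).$$
Fix $a>0$. Consider *centers* $\mu_1,\dots,\mu_K\in\Delta_{\eta'}$ such that
$$a\le\alpha(\mu_j)\le\tfrac32a,\quad\text{and the $2K+1$ points }\mu_0,\mu_j,\sigma\mu_j\text{ are at mutual distance}\ge Lh.\tag{7}$$
Set $\beta=h^{-2}$. **Below, $o(1)$ denotes a quantity tending to zero as $h\to0$ and $L\to\infty$, uniformly in $K$ and in the centers.** We always take $h$ small and $L$ large.

For $0\le j\le K$, choose a linear map $B_j:\mathbb R^d\to\{w:\langle\mu_j,w\rangle=0\}$ that is an isometry for the $L^2(\mu_j)$ norm. Rotate it so that $\langle v,B_j\xi\rangle=\gamma_j\langle e_1,\xi\rangle$, where $e_1$ is the first basis vector and $\gamma_j=(\sum_yv_y^2/\mu_j(y))^{1/2}\ge1$. Define charts for inputs and codewords by
$$\mathsf p_j(z)=\mu_j(\mathbf 1+hB_jz),\qquad\mathsf Q_j(\xi)=\mu_je^{hB_j\xi}\big/\langle\mu_j,e^{hB_j\xi}\rangle,$$
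and use their mirror images at $\sigma\mu_j$.

We need two estimates on bounded sets of chart variables. Within one chart,
$$\beta\mathcal D(\mathsf p_j(z)\|\mathsf Q_j(\xi))=\beta\mathcal D(\mathsf p_j(z)\|\mu_j)-\langle z,\xi\rangle+\beta\log\langle\mu_j,e^{hB_j\xi}\rangle=\tfrac12|z-\xi|^2+O(h)\quad\text{in }C^2.\tag{8}$$
Next, suppose $p$ and $Q$ lie in charts whose centers are $Dh$ apart. Then $\beta\mathcal D(p\|Q)$ lies between $\frac12(D-C)_+^2$ and $C(1+D)^2$. Its first and second chart derivatives are $O(1+D)$. So $k$ and its derivatives up to order two are $O(e^{-D^2/4})$. By the separation in (7), for each center,
$$\sum_{\text{other centers}}(1+D)^2e^{-D^2/4}=o(1).\tag{9}$$

**Lemma 5.** There are $\sigma$-invariant sets of inputs and codewords,
$$\mathcal X_0=\{\mu_0\}\cup\{p_{ji},\sigma p_{ji}\}_{1\le j\le K,\,1\le i\le3},\qquad \mathcal Q=\{Q_*\}\cup\{Q_{jl},\sigma Q_{jl}\}_{1\le j\le K,\,0\le l\le3},$$
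of the form
$$p_{ji}=\mathsf p_j(b_jz_i+\tau_je_1),\quad b_j=1+o(1),\quad\tau_j=o(1),\qquad Q_{jl}=\mathsf Q_j(\xi_l+o(1)),\qquad Q_*=\mathsf Q_0(o(1)),$$
and $\sigma$-invariant weights $\nu_{p_{ji}}=2^{4/3}/3+o(1)$, $\nu_{\mu_0}=1+o(1)$, such that $F=\sum_{p\in\mathcal X_0}\nu_pk(p,\cdot)$ has these properties:

(a) $F\le1$ on $\Delta$, with equality exactly on $\mathcal Q$.

(b) The function $\alpha$ takes different values on different $\sigma$-orbits of $\mathcal Q$.

(c) Every $\sigma$-invariant function on $\mathcal Q$ is the derivative of $F|_{\mathcal Q}$ along some $\sigma$-invariant variation of the weights $\nu_p$ and the dilations $b_j$.

*Proof.* Treat $\tau\in[-1,1]^K$ as a parameter, and write $Q_{jl}=\mathsf Q_j(\xi_{jl}+\tau_je_1)$ and $Q_*=\mathsf Q_0(\xi_*)$. Let $\omega$ collect the weights, the $b_j$, the $\xi_{jl}$ and $\xi_*$. Require that $F=1$ and that the chart gradient of $F$ vanish at $Q_*$ and at each $Q_{jl}$. This is a square system $\Xi(\omega,\tau)=0$.

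Use the maximum norm and its operator norm. By (8) and (9), $\Xi=\Xi^0(\omega)+o(1)$ in $C^1$. Here $\Xi^0$ consists of $K$ uncoupled copies of the corresponding system for $\phi$, and one for $\nu e^{-|\xi|^2/2}$. It vanishes at the point $\omega^0$ given by Lemma 4 and by $\nu_{\mu_0}=1$, $\xi_*=0$.

The Jacobian $J$ of $\Xi^0$ at $\omega^0$ is block diagonal. Each block is block triangular, because the gradient vanishes at a maximum, and is invertible by Lemma 4. Thus $\|J^{-1}\|\le C$, and $\omega\mapsto\omega-J^{-1}\Xi(\omega,\tau)$ is a $\frac12$-contraction of a ball about $\omega^0$ whose radius does not depend on $K$. Its fixed point is $\omega(\tau)=\omega^0+o(1)$, and it is $o(1)$-Lipschitz in $\tau$.

We have
$$\alpha(Q_{jl})=\alpha(\mu_j)+h\gamma_j\big(\langle e_1,\xi_{jl}\rangle+\tau_j\big).$$
For one $j$, these four values are distinct by the orientation of the triangle. They also differ from $\alpha(Q_*)=o(1)$. For $j\ne j'$, the difference $\alpha(Q_{jl})-\alpha(Q_{j'l'})$ is continuous in $\tau$ and strictly increasing in $\tau_j$, so its zero set is closed and nowhere dense. Choose $\tau$ with $\|\tau\|_\infty\le h$ outside these finitely many sets. This gives (b).

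If $C_1$ is a large constant, Pinsker's inequality and (7) give $F<\frac12$ at distance more than $C_1h$ from all centers. Every other point lies in a bounded part of a chart. There $F$ is $o(1)$-close in $C^2$ to its Gaussian model. It is therefore strictly concave on a fixed ball around each model maximum, and below one outside these balls. Each ball contains a critical point of value one, which proves (a). Since $F$ is $\sigma$-invariant and has only one maximum near $\mu_0$, we also get $\sigma Q_*=Q_*$.

The derivative in (c) is an $o(1)$-perturbation of a block diagonal matrix with bounded inverse, again by Lemma 4. ∎

Call the three inputs and four codewords near $\mu_j$, or near $\sigma\mu_j$, a *module*. Let $W=18K+1$. Define a probability measure $\pi^0$ on $\mathcal Q$ by giving weight $1/W$ to $Q_*$ and weights $(4,1,2,2)/W$ to the codewords of every module. Put
$$P^0(p)=\nu_pZ_{\pi^0}(p),\qquad p\in\mathcal X_0.$$
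These masses sum to $\int F\,d\pi^0=1$, and each lies between $c/K$ and $C/K$. For this training law $F_{\pi^0}=F$. By Lemma 1, the maximizers of $\Phi$ form the polytope
$$\mathcal F=\{\pi\ge0\text{ on }\mathcal Q:\ Z_\pi=Z_{\pi^0}\text{ on }\mathcal X_0\}.$$

**Lemma 6.** For $\theta,s\in\mathbb R^K$, there is a unique signed measure $\pi_{\theta,s}$ on $\mathcal Q$ with $Z_{\pi_{\theta,s}}=Z_{\pi^0}$ on $\mathcal X_0$ and
$$W\pi_{\theta,s}(Q_{j1})=\theta_j+s_j,\qquad W\pi_{\theta,s}(\sigma Q_{j1})=\theta_j-s_j.$$
It has mass one. Its $\sigma$-symmetric part is $\pi_{\theta,0}$, which is affine in $\theta$. Its antisymmetric part is linear in $s$ and independent of $\theta$.

For $\|\theta\|_\infty,\|s\|_\infty\le2$, the measure $W\pi_{\theta,s}$ gives weight $1+o(1)$ to $Q_*$. On a module whose prescribed weight is $u$, its weights are
$$(7-3u,\ u,\ 1+u,\ 1+u)+o(1).\tag{10}$$
If $\|\theta-\mathbf 1\|_\infty\le\frac1{10}$, then $\pi_{\theta,s}\in\mathcal F$ if and only if $|s_j|\le\theta_j$ for all $j$.

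*Proof.* Deleting the column $l=1$ from (6) leaves an invertible matrix. By (8) and (9), the square linear system for the remaining weights is an $o(1)$-perturbation of a block diagonal system with bounded inverse. This gives existence and uniqueness, and hence the symmetry statements. It also gives (10), because $(-3,1,1,1)$ spans the kernel of (6). The mass is $\int F\,d\pi_{\theta,s}=\sum_p\nu_pZ_{\pi^0}(p)=1$. For $0\le u\le2.2$, the three weights in (10) that were not prescribed are positive. ∎

### B.2 Selecting the priors with one multiplier

**Lemma 7 (Switching).** Fix the construction above. Take any $s^1,\dots,s^N\in\{-1,1\}^K$ and any finite set $\mathcal X_1\subset\Delta_\eta$. There is a sequence of training laws, each with multipliers $\lambda_1<\dots<\lambda_N$, along which the following hold:

1. Every point of $\mathcal X_1$ is an input.
2. There are $6K+1$ inputs whose positions and masses converge to those of $P^0$.
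3. Each $\lambda_i$ tends to $h^2$.
4. For any choice of rules in $\mathcal M_{\lambda_i}$, their priors converge weakly to $\pi_{\mathbf 1,s^i}$.

*Proof.* **Step 1: reduction to a problem on $\mathcal F$.** For a small $\varepsilon>0$, perturb $P^0$ in three ways and then normalize its masses:

- replace each $b_j$ by $b_j+\varepsilon\dot b_j$;
- add finitely many inputs $p'_m\in\Delta_\eta$ with masses $\varepsilon w_m>0$;
- add the points of $\mathcal X_1$ with masses $\varepsilon^2$.

Use the multiplier $1/(\beta+\varepsilon t)$. Up to a positive factor, the new objective is $\Phi+\varepsilon\Psi+O(\varepsilon^2)$, uniformly over priors on $\Delta_\eta$, with $\Psi$ continuous.

Every limit point of maximizers $\pi^\varepsilon$ as $\varepsilon\to0$ lies in $\mathcal F$. It also maximizes $\Psi$ on $\mathcal F$, because $\Psi(\pi^\varepsilon)\ge\Psi(\pi)-O(\varepsilon)$ for all $\pi\in\mathcal F$. On $\mathcal F$ we have $P^0(p)/Z_\pi(p)=\nu_p$, so
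$$\Psi(\pi)=\int\sum_j\dot b_j\,\partial_{b_j}F\,d\pi+t\int\partial_\beta F\,d\pi+\sum_mw_m\log Z_\pi(p'_m).\tag{11}$$

The integral of a variation of $F$ in the weights $\nu_p$ is constant on $\mathcal F$. By Lemma 5(c), the first term of (11) can therefore be any linear function of $\theta$, up to a constant.

The function $\partial_\beta F$ is $\sigma$-invariant, so the second term is $t\,\Gamma(\theta)$ with $\Gamma$ affine. By (8) and (9), $\beta\,\partial_\beta F(Q_{jl})=\frac12(|\xi_l|^2-r^2)+o(1)$ and $\beta\,\partial_\beta F(Q_*)=o(1)$. With (10), this gives
$$\beta\big(\Gamma(2\cdot\mathbf 1)-\Gamma(\mathbf 1)\big)=\frac{2K}W\Big(\frac{3r^2}8+o(1)\Big)\ne0.$$
Thus $\Gamma$ is not constant.

**Step 2: making $\theta$ move with $t$.** Let $p(\zeta)=\mu_0+\zeta v$, with $\zeta$ in an open interval on which $p(\zeta)$ is interior to $\Delta_\eta$. These points are fixed by $\sigma$. Define
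$$E_Q(\zeta)=e^{\beta\langle\mu_0,\log Q\rangle+\beta\alpha(Q)\zeta},\qquad G_\theta=\sum_{Q\in\mathcal Q}\pi_{\theta,0}(Q)E_Q.$$
Since $E_{\sigma Q}=E_Q$, we have $Z_{\pi_{\theta,s}}(p(\zeta))=e^{\beta\mathcal H(p(\zeta))}G_\theta(\zeta)$, which does not depend on $s$.

By Lemma 5(b), the functions $E_Q$ of different orbits are linearly independent. Hence so are the $K$ functions $\partial G_\theta/\partial\theta_j$. We can therefore choose $\zeta_1,\dots,\zeta_K$ so that $\sum_m\log G_\theta(\zeta_m)$ has negative definite Hessian in $\theta$.

Add the inputs $p(\zeta_m)$ with $w_m=1$, and choose $\dot b$ to cancel the gradient at $\theta=\mathbf 1$. Then (11) becomes $\Psi_0(\theta)+t\Gamma(\theta)$, where $\Psi_0$ is strictly concave with maximum at $\mathbf 1$. By the implicit function theorem, the unique maximizer $\theta(t)$ is analytic near $t=0$. It satisfies $\theta(0)=\mathbf 1$ and $\theta'(0)\ne0$. At this stage $s$ remains free in the box $|s_j|\le\theta_j(t)$.

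**Step 3: independent controls on $s$.** Let $v'=(1,-1,0,\dots,0)$. The derivative of $\mathcal H$ at $p(\zeta)$ in direction $v'$ is zero, so
$$\frac{d}{d\delta}\Big|_{\delta=0}\log Z_{\pi_{\theta,s}}\big(p(\zeta)+\delta v'\big)=\frac{N_s(\zeta)}{G_\theta(\zeta)},\qquad N_s=\beta\sum_{Q\in\mathcal Q}\pi_{\theta,s}(Q)\langle v',\log Q\rangle E_Q.\tag{12}$$
Only the antisymmetric part of the prior contributes. So $N_s$ is linear in $s$, is independent of $\theta$, and has no $E_{Q_*}$ term. Its coefficient of $E_{Q_{j1}}$ is a nonzero multiple of $s_j$, because $Q_{j1}\ne\sigma Q_{j1}$. In particular, $N_s=0$ only for $s=0$.

*Claim.* There are $t_1>\dots>t_N$ arbitrarily close to zero such that, for $\bar s^1,\dots,\bar s^N\in\mathbb R^K$,
$$\sum_{i=1}^N\frac{N_{\bar s^i}}{G_{\theta(t_i)}}\equiv0\quad\text{implies}\quad\bar s^1=\dots=\bar s^N=0.\tag{13}$$

To prove it, let $\mathcal R$ be the ring of real linear combinations of the functions $e^{\beta\gamma\zeta}$, where $\gamma$ ranges over the additive group generated by $\alpha(\mathcal Q)$. This group is free abelian of finite rank. So $\mathcal R$ is a Laurent polynomial ring, and in particular a unique factorization domain. The *width* of a nonzero element is the difference between its largest and smallest exponents $\gamma$. Widths add under multiplication.

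Let $D_0$ be the diameter of $\alpha(\mathcal Q\setminus\{Q_*\})$. By (7), $D_0\le a/2+o(1)$. For small $t$, all coefficients of $G_{\theta(t)}$ are positive, so its width is at least $D_0+a-o(1)>2D_0$.

Let $g$ be the greatest common divisor of the $G_{\theta(t)}$ over a small interval about zero. Different values of $\theta$ give nonproportional $G_\theta$, since the measures $\pi_{\theta,0}$ all have mass one. Some nonzero linear combination of two of them therefore has no $E_{Q_*}$ term. It is divisible by $g$, so $g$ has width at most $D_0$. Consequently every $\tilde G_t=G_{\theta(t)}/g$ has width greater than $D_0$.

For a prime $\mathfrak p\in\mathcal R$, the condition $\mathfrak pg\mid G_{\theta(t)}$ says that an analytic curve in $\operatorname{span}\{E_Q\}$ lies in a fixed linear subspace. By the definition of $g$, this fails for some $t$. It therefore holds only on a discrete set. Each $\tilde G_t$ has finitely many prime factors, so we can choose the $t_i$ one at a time with the $\tilde G_{t_i}$ pairwise coprime.

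Clearing denominators in the identity in (13) now gives $\tilde G_{t_i}\mid N_{\bar s^i}$ for each $i$. A nonzero $N_{\bar s^i}$ has width at most $D_0$, so it cannot have this divisor. This proves the claim.

**Step 4: choosing the signs.** By (13), the evaluation vectors of the $NK$ functions $(\partial N_s/\partial s_j)/G_{\theta(t_i)}$ span $\mathbb R^{NK}$. So there are finitely many points $\zeta'_m$ and real numbers $\kappa_m$ such that
$$\Upsilon_j(\theta):=\sum_m\kappa_m\frac{(\partial N_s/\partial s_j)(\zeta'_m)}{G_\theta(\zeta'_m)}\quad\text{satisfies}\quad\Upsilon_j(\theta(t_i))=s^i_j\ \text{ for all }i,j.$$
Add the inputs $p(\zeta'_m)+\delta\kappa_mv'$, each with $w_m=\delta>0$. The signed coefficients enter as displacements, so all masses stay positive. By (12), uniformly on $\mathcal F$, the objective (11) at $t=t_i$ is
$$\Psi_0(\theta)+t_i\Gamma(\theta)+\delta\,\Psi_1(\theta)+\delta^2\sum_js_j\Upsilon_j(\theta)+O(\delta^3),$$
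for a continuous function $\Psi_1$.

Let $(\theta,s)$ be any maximizer. As $\delta\to0$, we have $\theta\to\theta(t_i)$. By Lemma 6, the point with the same $\theta$ and with coordinates $s^i_j\theta_j$ in place of $s_j$ is feasible. Comparison with it gives
$$\sum_j|\Upsilon_j(\theta)|\,|s_j-s^i_j\theta_j|=O(\delta).$$
Hence $s_j\to s^i_j\theta_j(t_i)$.

Choose first the $t_i$ close to zero, then $\delta$ small, and then $\varepsilon$ small. With $\lambda_i=1/(\beta+\varepsilon t_i)$, all optimal priors lie in any prescribed neighborhood of $\pi_{\mathbf 1,s^i}$. ∎

### B.3 The lower bound

*Proof of Theorem 2.* For $M\le3$, take a single input with a nonuniform $p\in\Delta_\eta$. Every optimal rule has the nonconstant loss $-\log p(y)$. Comparing the second and fourth moments of its empirical mean gives $\mathbb E\,\mathcal E_{\rm gap}\ge c/\sqrt n$.

Let $M\ge4$. For a small fixed $a$, the set $\{\mu\in\Delta_{\eta'}:a\le\alpha(\mu)\le\frac32a,\ \mu(1)>\mu(2)\}$ contains a closed $d$-dimensional ball. So (7) can be satisfied with $K$ centers and $h=cK^{-1/d}/L$.

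For $s\in\{-1,1\}^K$, let $\ell_s$ be the loss (2) of the prior $\pi_{\mathbf 1,s}$. By (8)–(10), at an input $p$ of module $j$ or of its mirror image,
$$\ell_s(p,y)=\ell^0(p,y)+h\,s_j\,\varphi(p,y)+o(1)\,h.\tag{14}$$
Here $\ell^0$ and $\varphi$ do not depend on $s$, and $|\varphi|\le C$. The same formula holds at $\mu_0$ with $\varphi=0$.

At $p_{j1}$, (6) and (10) give the limiting codeword probabilities $(2,8,3,3)/16$ when $s_j=1$ and $(14,0,1,1)/16$ when $s_j=-1$. The corresponding means of $\xi$ are $5\xi_1/16$ and $-\xi_1/16$. Hence $\varphi(p_{j1},\cdot)=-\frac3{16}B_j\xi_1$. The inputs $p_{j1}$ have total mass at least $c$, and $B_j$ is an isometry. So $\mathbb E_{P^0}|\varphi|\ge c_1$ for a constant $c_1>0$.

Draw $\mathcal S_n$ from $P^0$. Call a sample point *isolated* if no other sample point falls in its module or in the mirror module. Conditionally on the point, this has probability at least $1-Cn/K$. If the pair of modules $j$ contains an isolated point $(x_i,y_i)$, put $s_j^\pm=\pm\operatorname{sign}\varphi(x_i,y_i)$, with $\operatorname{sign}0=1$. Otherwise put $s_j^\pm=1$.

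The vectors $s^+$ and $s^-$ differ on modules of total mass at most $Cn/K$. By (14),
$$\max_s|(\hat T-P^0)\ell_s|\ge\tfrac12(\hat T-P^0)(\ell_{s^+}-\ell_{s^-})\ge h\Big(\frac1n\sum_{i\text{ isolated}}|\varphi(x_i,y_i)|-\frac{Cn}K-o(1)\Big).$$
Fix $L$ and $K/n$ to be sufficiently large constants. This also makes $h$ small. The expectation of the right side is then at least $c_1h/2\ge cn^{-1/d}$. Each of these priors has at most $8K+1$ codewords, so its information is at most $\log n+C$.

Apply Lemma 7 to the list of all $2^K$ sign vectors. With $n$, $K$ and $h$ fixed, the losses are bounded and the added inputs have vanishing total mass. By the continuity noted after (2), a training law far enough along the sequence satisfies both bounds, with adjusted constants, for every choice of minimizers. ∎

## C Proofs for Section 4

*Proof of Proposition 1.* We place each testing input where a single codeword decides whether it is sent to $Q_*$.

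Fix a small $\varrho>0$ and let $\hat v=v/|v|$. For a unit vector $\omega$ with zero coordinate sum and $|\omega-\hat v|\le\varrho$, define
$$\bar p(\omega)=\mu_0+\varrho\omega,\qquad\mu(\omega)=\mu_0\,e^{\kappa(\omega)(\omega-\varrho\mathbf 1)},$$
where $\kappa(\omega)>0$ makes the coordinates of $\mu(\omega)$ sum to one. That sum is strictly convex in $\kappa$. It equals one with negative slope at $\kappa=0$, and it tends to infinity. So the positive root is unique and continuous in $\omega$. Taylor expansion gives $\kappa(\omega)=2M\varrho+O(\varrho^2)$ and $\mu(\omega)=\mu_0+2\varrho\omega+O(\varrho^2)$.

Define the *score* of $Q$ at $p$ by $S(p,Q)=\langle p,\log Q-\log\mu_0\rangle$, so that $\pi^p\propto e^{\beta S(p,\cdot)}\pi$. Then
$$S\big(\bar p(\omega),\mu(\omega')\big)=\kappa(\omega')\,\varrho\,\big(\langle\omega,\omega'\rangle-1\big).\tag{15}$$
Set $p^\circ=\bar p(\hat v)$ and $Q^\circ=\mu(\hat v)$. For small $\varrho$ they have the stated properties, by (15) and because no coordinate of $\hat v$ equals $\varrho$.

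Choose distinct $\omega_1,\dots,\omega_K$ very close to $\hat v$, with $\omega_j(1)>\omega_j(2)$. The centers $\mu_j=\mu(\omega_j)$ satisfy (7) with $a=\frac45\alpha(Q^\circ)$. Keep them fixed and let $h\to0$, so that $L\to\infty$.

At $\bar p(\omega_j)$ the scores are as follows. The codeword $Q_*$ has score $o(h)$. The codeword $Q_{jl}$ has score $h\,a_{jl}+o(h)$, where
$$a_{jl}=\langle\bar p(\omega_j)-\mu_j,\,B_j\xi_l\rangle=-\frac{\varrho\gamma_j}{|v|}\langle e_1,\xi_l\rangle+O(\varrho^2).$$
By (15), all other codewords, including the mirror images, have negative scores bounded away from zero.

By the orientation of the triangle, $a_{j1}$ exceeds the other three $a_{jl}$ by a fixed margin when $\varrho$ is small. Let $a_j^*$ be the midpoint of the two largest values, and let testing input $j$ be
$$p_j=\bar p(\omega_j)-h\,a_j^*\,\omega_j/\kappa(\omega_j).$$
This lowers the scores of module $j$ by $ha_j^*+O(h^2)$ and leaves the score of $Q_*$ at $o(h)$. So at $p_j$ the highest score belongs to $Q_{j1}$ and the second highest to $Q_*$. Each of these two exceeds the next score by at least a constant multiple of $h$.

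Under $\pi_{\mathbf 1,s}$, the weight of $Q_*$ is $(1+o(1))/W$. The weight of $Q_{j1}$ is $2/W$ if $s_j=1$ and *exactly zero* if $s_j=-1$. Since $\beta h\to\infty$, input $j$ is sent with probability tending to one to $Q_{j1}$ in the first case and to $Q_*$ in the second.

Take $s^i_j=1$ exactly when $j\in A_i$. As $h\to0$, the losses tend to $-\log\mu_j(y)$ or $\log M$. The testing information tends to the entropy of $X\cdot1\{X\in A_i\}$, because the $Q_{j1}$ are distinct and the number of codewords is fixed. Fix a sufficiently small $h$ and apply Lemma 7 with $\mathcal X_1=\{p_1,\dots,p_K\}$. The continuity noted after (2) finishes the proof. ∎

*Proof of Theorem 3.* Apply Proposition 1 with a small accuracy $\epsilon'$, with $T_X$ uniform, and with the list of all subsets of size at most $n$. Let $T$ be the resulting covariate shift. Every selected rule has information at most $(n/K)\log(eK)+\epsilon'$. Its expected testing loss is within $C\epsilon'$ of $\log M$.

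With probability at least $1-n^2/K$, the sampled inputs are distinct. At least half of the numbers $\log(MQ^\circ(y_i))$ have the same sign. Let $A$ be the set of the corresponding inputs. The rule associated with $A$ has gap at least
$$\tfrac12\min_y|\log(MQ^\circ(y))|-C\epsilon'.$$
Take $K$ large and $\epsilon'$ small. ∎

*Proof of Theorem 4.* Let $V$ be the variance of $\log Q^\circ(Y)$ for $Y\sim p^\circ$. It is positive because $Q^\circ$ is not uniform. In Proposition 1, applied with accuracy $\epsilon'$, both kinds of input have conditional mean loss $\log M+O(\epsilon')$. Therefore
$$n\,\mathbb E\,\mathcal E_{\rm gap}(f,\mathcal S_n)^2=\operatorname{Var}_T(\ell_f)=V\,T_X(A_i)+O(\epsilon').$$

Let $T_X$ have $m$ heavy atoms of masses $2^{-1},\dots,2^{-m}$, and $m'$ light atoms of mass $2^{-m}/m'$ each. Start $A_i$ with heavy atoms whose total mass is within $2^{-m}$ of $V_i/V$. At this point the entropy of $X\cdot1\{X\in A_i\}$ is below $\log4$.

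Now add light atoms to $A_i$ one at a time. Each raises the entropy by at most the binary entropy of $2^{-m}/m'$. Adding all of them makes the entropy at least $2^{-m}\log m'$ and changes $T_X(A_i)$ by only $2^{-m}$. Choose $m$ large and then $m'$ large, and stop when the entropy first reaches $I_i$. Proposition 1 with a small $\epsilon'$ gives both claims. ∎
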